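# ON SOLVING THE GENERAL LINEAR FRACTIONAL PROGRAM BY TWO LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Introduction

This note gives a short proof of Nabeya's theorem [8] that a linear fractional program, with no regularity assumption, can be completely solved by at most three linear programs. The proof also lowers the number to two.

The notation is as follows:

- $A\ (m\times n)$, $B\ (m\times1)$, $C\ (1\times n)$, $D\ (1\times n)$ are arbitrary real data.
- $K=\{(X,z):\ AX\le Bz,\ DX\ge0,\ X\ge0,\ z\ge0\}$ is a convex cone.
- $S=\{X:(X,1)\in K\}$ and $T=\{X:(X,0)\in K\}$.
- $f(X)=CX/DX$ if $DX>0$. If $DX=0$, then $f(X)$ is $\infty$, $-\infty$ or $0/0$ according as $CX$ is positive, negative or zero.

The symbol $0/0$ is comparable with nothing and is ignored in maxima and suprema. The values $\pm\infty$ are allowed.

**Problem 0:** Maximize $f(X)$ subject to $X\in S$.

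Charnes and Cooper [3] turned such problems into linear programs when the feasible set is non-empty and bounded. Boyd and Vandenberghe [1, §4.3.2] show briefly that their transformation preserves the optimal value of a feasible problem with positive denominator, but do not decide attainment. Dadush, Koh, Natura and Végh [4, §3.2] allow a general polyhedron, impose $DX>0$ as a constraint assumed to be satisfiable, and use an iterative method. The only complete reduction of Problem 0 known to me is Nabeya's, which ends in fourteen cases.

Following [8], to *solve* Problem 0 is to give whichever of these answers applies:

1. a point of $S$ at which $f$ attains its maximum;
2. if the supremum exists but is not attained, a pair $P\in S$, $Q\in T$ with $\lim_{v\to\infty}f(P+vQ)=\sup_S f$;
3. the statement that $S$ is non-empty and $f=0/0$ throughout $S$;
4. the statement that $S$ is empty.

The only result quoted in the proof is the basic alternative for a linear maximization problem [9, Chapter 11]. Either the problem is infeasible, or it has an optimal solution, or it is feasible and has an *improving direction*, that is, a solution of the homogeneous constraints with positive objective value. As in [8], solving a linear program means finding which case holds, together with the optimal solution or the direction. The simplex method does this.

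**Theorem:** *For all $A,B,C,D$, Problem 0 can be solved by at most two linear programs. The first, Problem 1 below, is enough by itself whenever the optimal solution or improving direction it returns has $z>0$.*

This contains Nabeya's bounds: three programs in general, two when the supremum is finite, and sometimes one.

The ingredients are old. Problem 1 is the transformation of [3], also used in [8]. The determinant $L$ below, formed at a feasible point, underlies the method of Isbell and Marlow [6] and the simplex criteria of [7, 8]. For a finite ratio $s$ it is proportional to the objective $(C-sD)X$ of [5, 8], and for finite $s$ our argument is a shortened form of Cases (3) and (4) of [8].

The simplification comes from forming $L$ also at a direction with $DQ=0$. Maximizing $L$ then means minimizing the denominator, a step which Cambini and Martein [2] use to start their algorithm. In this way an infinite supremum needs no analysis of its own, and one argument replaces the nine cases of [8] in which Problem 1 is feasible.

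## Determinant Criterion for Problem 0

The value $f(X)$ is the slope of the vector $(DX,CX)$ in the closed right half-plane. We compare slopes by a determinant, which still makes sense for a vertical vector.

**Lemma:** *Let $DQ\ge0$ and let $s=f(Q)$ be finite or $\infty$. Put*

$$L(X)=(DQ)(CX)-(CQ)(DX).\tag{1}$$

*For every $X$ with $DX\ge0$ the following hold.*

*a) $f(X)>s$ if and only if $L(X)>0$.*

*b) If $f(X)=s$, then $L(X)=0$. If $L(X)=0$, then $f(X+vQ)=s$ for all large $v$.*

*c) $f(X+vQ)\to s$ as $v\to\infty$.*

*Proof.* a) If $s$ is finite, both inequalities say that $CX>s\,DX$. If $s=\infty$, neither can hold, since $L(X)=-(CQ)(DX)\le0$.

b) Vectors of equal slope are proportional, so their determinant vanishes. Conversely, $(DQ,CQ)\ne(0,0)$, so $L(X)=0$ gives $(DX,CX)=t\,(DQ,CQ)$ for some real $t$. Then $f(X+vQ)=s$ for every $v>-t$.

c) For $DQ>0$, divide numerator and denominator by $v$. For $DQ=0$, the denominator is a non-negative constant and the numerator tends to $\infty$. ∎

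## Reduction to Two Linear Programs

We solve Problem 1 and then at most one of the other two problems.

**Problem 1:** Maximize $CX$ subject to $(X,z)\in K$, $DX=1$.

**Problem 2:** Maximize $L(X)$ subject to $X\in S$.

**Problem 3:** Maximize $p+q$ subject to $X,Y\in S$, $\ p\le CX$, $\ q\le -CY$, $\ p\le1$, $\ q\le1$.

*Proof of the Theorem.*

**Case (1): Problem 1 is feasible.** Let $(Q,w)\in K$ be the optimal solution or improving direction obtained. Put $s=f(Q)$ and define $L$ by (1). We claim that

$$L(X)\le0\qquad\text{for all }X\in S.\tag{2}$$

For an improving direction we have $DQ=0<CQ$, and (2) is immediate. For an optimal solution we have $DQ=1$. The point $(Q+X,\,w+1)/(1+DX)$ is then feasible for Problem 1, so $CQ+CX\le(CQ)(1+DX)$, which is (2).

By a), no point of $S$ has a ratio greater than $s$.

*Case (1.1): $w>0$.* The point $Q/w$ lies in $S$ and has ratio $s$, so it is a maximizer.

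*Case (1.2): $w=0$, that is, $Q\in T$.* Solve Problem 2. If it is infeasible, $S$ is empty. Otherwise, by (2), it has an optimal solution $P$, and $P+vQ\in S$ for all $v\ge0$.

- If $L(P)=0$, then by b) the point $P+vQ$ is a maximizer for large $v$. Explicitly, $v=1+|t|$ will do, where $(DP,CP)=t\,(DQ,CQ)$.
- If $L(P)<0$, then $L$ has no zero on $S$, so by b) the value $s$ is not attained. By c) it is the supremum, and $(P,Q)$ is the required pair.

**Case (2): Problem 1 is infeasible.** Then $DX=0$ on $S$, for otherwise $(X,1)/DX$ would be feasible. So only the sign of $CX$ matters.

Solve Problem 3. If it is infeasible, $S$ is empty. Otherwise its objective is at most $2$, so it has an optimal solution $(X,Y,p,q)$. No constraint links $(X,p)$ with $(Y,q)$. Hence $p>0$ exactly when the numerator is positive somewhere on $S$, and $q>0$ exactly when it is negative somewhere on $S$.

- If $p>0$, then $X$ is a maximizer, with value $\infty$.
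- If $p\le0<q$, then $Y$ is a maximizer, with value $-\infty$.
- If $p,q\le0$, then $f=0/0$ throughout $S$. ∎

Problem 3 only places two sign tests side by side, at the price of doubling the size. Running them separately gives Nabeya's count of three, in Case (2) alone. In Case (1) the third program of [8] is eliminated with no increase in size.

**Remark.** The Lemma also gives the formula for the supremum in [8, Theorem 2]. Suppose that $S$ is the convex hull of $P_1,\dots,P_k$ plus the cone generated by $Q_1,\dots,Q_l$. Let $Q$ be one of these generators with the greatest ratio $s$, and suppose $s>-\infty$. By a), $L\le0$ at every generator, hence on $S$, so no ratio on $S$ exceeds $s$. If $Q$ is some $P_i$, it attains $s$. If it is some $Q_j$, then by c) the ratio tends to $s$ along $P+vQ$ for every $P\in S$, and by b) it reaches $s$ if $CP=DP=0$. If no generator has a ratio above $-\infty$, then $DX=0$ and $CX\le0$ on $S$. The maximum is then $-\infty$, unless every generator, and so every point of $S$, gives $0/0$.

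**Example 1** (from [8], where three programs are used). Maximize $(x_1+x_2)/(2x_1-x_2)$ subject to

$$2x_1-x_2\ge2,\qquad x_1-x_2\le2,\qquad x_1,x_2\ge0.$$

Problem 1 has the improving direction $Q=(1,2)^{\mathsf T}$, $w=0$. Thus $L(X)=-3(2x_1-x_2)$, whose maximum $-6$ is taken at $P=(1,0)^{\mathsf T}$. The supremum $\infty$ is therefore not attained, and it is approached by $f(P+vQ)=(1+3v)/2$.

**Example 2.** Maximize $(x_2-x_3)/x_1$ subject to $x_1,x_2\ge0$, $x_3\ge1$.

Problem 1 has the improving direction $Q=(0,1,0)^{\mathsf T}$, $w=0$. Thus $L(X)=-x_1$, whose maximum $0$ is taken at $P=(0,0,1)^{\mathsf T}$. Here $f(P)=-\infty$, so the shift along $Q$ is needed. We have $t=-1$, and $P+2Q$ attains the maximum $\infty$.
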